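# ADAPTIVE BAYESIAN INTERPOLATION WITH AN INVERSE GAMMA BANDWIDTH: LATTICES AND QUASICRYSTALS

Claude

*Autonomous unpublished manuscript*

We study the squared exponential Gaussian field with inverse Gamma bandwidth as a prior for a function that is observed without error at $n$ well-spread points of a $d$-dimensional cube. With Gaussian errors this prior is known to adapt to every Hölder regularity $\alpha$. We show that without errors the rate, in the $L_2$-norm on interior subcubes, depends on the fine geometry of the design. On a lattice the posterior contracts to every nonconstant $\alpha$-smooth function at the rate $n^{-\gamma^2\alpha/d+o(1)}$, and for generic functions no faster, where $\gamma$ is the ratio of the packing and covering radii of the dual lattice. For the cubic grid this is $n^{-\alpha/d^2+o(1)}$, which is slower than the rate with errors if $\alpha<d(d-1)/2$. In dimension $d\ge2$ no periodic design gives the optimal exponent $\alpha/d$. A simple quasicrystal, which may be an arbitrarily small perturbation of the grid, gives this exponent for all $\alpha$ at once.

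**1. Introduction.** An $\alpha$-smooth function of $d$ variables can be recovered from $n$ exact values with an error of order $n^{-\alpha/d}$, and no choice of points or method does better uniformly over a Hölder ball [16]. If the values carry Gaussian errors, the best order is $n^{-\alpha/(2\alpha+d)}$. Exact values are the rule in computer experiments, where a customary tool is a Gaussian process with squared exponential covariance and a bandwidth learned from the data [20].

For observations with errors this tool is well understood. Let $W$ be the centered Gaussian field on $\mathbb R^d$ with
$$EW_sW_t=\exp(-\|s-t\|^2),$$
and let $A^d$ be an independent Gamma variable. Van der Vaart and van Zanten [22] took the law of $t\mapsto W_{At}$ as a prior and proved that the posterior attains the optimal rate for every $\alpha$, up to a logarithmic factor. Their regression theorem puts no condition on the design, but it keeps the error variance away from zero. We ask what the same prior does when this variance is zero.

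One would expect the rate to improve to about $n^{-\alpha/d}$ on any well-spread design. We find instead that the exponent depends on how the points are arranged at the scale of their spacing. On the cubic grid it is $\alpha/d^2$ for generic functions, so that for $\alpha<d(d-1)/2$ the posterior concentrates faster if errors are added to the data and to the model. Other lattices can do better, but for $d\ge2$ every periodic design loses a power of $n$. The loss disappears if the grid points are displaced quasiperiodically, by an arbitrarily small fraction of the mesh. The posterior then has the optimal exponent at nonconstant functions of every regularity.

Convergence rates from exact data are known for Matérn covariances with estimated parameters (e.g., [21]). Xu and Stein [23] studied maximum likelihood for the squared exponential covariance with polynomial data. Closest to our setting is the work of Pramanick and Karvonen [19], who bound estimators of the bandwidth from below, for $d=1$ and functions in a reproducing kernel Hilbert space of the field. Like them, we follow [8] in comparing a log determinant with a squared norm. We know of no earlier rate for this covariance with a learned bandwidth and exact values of a finitely smooth function.

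For a bandwidth chosen in advance, Gaussian interpolation is studied on the infinite grid in [6], and for band-limited functions on scattered points in [1], where an inscribed and a circumscribed spectral ball already appear. The role of the packing radius of the dual lattice in the prediction of smooth fields is known from [11]. Our positive result rests on the theorem of Matei and Meyer [13] that simple quasicrystals are universal sets of sampling and interpolation.

Section 2 gives the results for lattices and quasicrystals. Section 3 states the theorem on general designs that underlies them, and Sections 4 and 5 contain the proofs.

Throughout we determine exponents and ignore factors $n^{o(1)}$. The lower bounds hold along subsequences. The loss is measured on a cube inside the region covered by the design, and Proposition 2.5 shows that this restriction cannot be dropped. We do not treat random designs.

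1.1. *Notation.* Let $T=[-1/2,1/2]^d$, and fix a closed cube $S$ in its interior. We write $\|\cdot\|_S$ for the norm of $L_2(S)$, and $C^\alpha(T)$ for the Hölder space with its Hölder norm. A property holds for *generic* $w_0\in C^\alpha(T)$ if it holds on a dense $G_\delta$ subset. Fourier transforms are normalized by $h(t)=\int e^{i(\lambda,t)}\hat h(\lambda)\,d\lambda$, and the *spectrum* of $h$ is the support of $\hat h$. The dual of a lattice $\Gamma$ is $\Gamma^*=\{k:(k,x)\in2\pi\mathbb Z\text{ for all }x\in\Gamma\}$. A *Delone set* is a uniformly discrete set that meets every ball of some fixed radius. It is *periodic* if it is a finite union of translates of one lattice.

**2. Main results.** Let $\Lambda\subset\mathbb R^d$ be a Delone set. For an integer $m$ the design $t_1,\dots,t_n$ consists of the points of $\Lambda/m$ in $T$, so that $n\asymp m^d$. We observe $y=(w_0(t_1),\dots,w_0(t_n))$.

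Write $W^a_t=W_{at}$, let $K_a$ be the covariance matrix of $W^a$ at the design points, and let $g$ be the density of $A$. Under the posterior $\Pi(\cdot\mid y)$ the variable $A$ has density proportional to
$$g(a)\,(\det K_a)^{-1/2}\exp\bigl(-\tfrac12y^TK_a^{-1}y\bigr),\tag{2.1}$$
and given $A=a$ the function $w$ is distributed as $W^a$ conditioned to interpolate the data. For constant data (2.1) need not be integrable (cf. [9]). For nonconstant $w_0\in C^\alpha(T)$ and large $m$ it is integrable, by Lemma 4.3.

We say that the posterior *attains the exponent* $\zeta$ at $w_0$ if, for every $\delta>0$,
$$\Pi\bigl(\|w-w_0\|_S\ge n^{-\zeta+\delta}\mid y\bigr)\to0\qquad(m\to\infty).$$
We say that it *does no better than* $\zeta$ if there is a subsequence of $m$ along which, for every $\delta>0$,
$$\Pi\bigl(\|w-w_0\|_S\le n^{-\zeta-\delta}\mid y\bigr)\to0.$$

2.1. *Lattices.* For a lattice $\Lambda$ let $r$ be the packing radius of $\Lambda^*$, which is half the length of its shortest nonzero vector. Let $R$ be its covering radius, which is the largest distance from a point of $\mathbb R^d$ to $\Lambda^*$.

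THEOREM 2.1. *Let $\Lambda$ be a lattice, $\gamma=r/R$ and $\alpha>0$.*

- *The posterior attains the exponent $\gamma^2\alpha/d$ at every nonconstant $w_0\in C^\alpha(T)$.*
- *For generic $w_0\in C^\alpha(T)$ it does no better than $\gamma^2\alpha/d$.*

For $\Lambda=\mathbb Z^d$ we have $r=\pi$ and $R=\pi\sqrt d$, so the exponent is $\alpha/d^2$. The value of $\gamma^2$ is $3/4$ for the hexagonal lattice, $3/5$ for the face-centered cubic lattice and $1/2$ for $E_8$ (see [2]).

The rates in [22] refer to the empirical norm. To compare like with like, we record that they carry over to our loss.

PROPOSITION 2.2. *Let $\Lambda$ be a Delone set and $w_0\in C^\alpha(T)$. Suppose that the values $w_0(t_i)$ are observed with independent normal errors of known positive variance. Then the corresponding posterior attains the exponent $\alpha/(2\alpha+d)$, in probability.*

Thus on the cubic grid exact observations give the slower rate whenever $d^2>2\alpha+d$. For a generic twice differentiable function of three variables the exponent is $2/9$ without errors, against $2/7$ with errors.

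2.2. *The posterior mean.* It is natural to ask whether the loss lies in the center of the posterior or in its spread. Let $\bar w$ be the posterior mean.

THEOREM 2.3. *Let $\Lambda$ be a lattice, $\gamma=r/R$ and $\alpha>0$. For every nonconstant $w_0\in C^\alpha(T)$,*
$$\|\bar w-w_0\|_S\le n^{-\min(1,\,8\gamma^2)\alpha/d+o(1)}.$$
*If $8\gamma^2<1$, then for generic $w_0$ equality holds along a subsequence.*

On the cubic grid the posterior mean therefore has the optimal exponent if and only if $d\le8$. For $2\le d\le8$ the posterior is well centered, but generically too wide by a power of $n$. This contrasts with the overconfidence found for squared exponential priors under noise [5] and for a fixed bandwidth [10]. The term $8\gamma^2$ comes from the saturation error of Gaussian approximation [14], evaluated at the bandwidth that the posterior selects.

2.3. *Quasicrystals.* Let $\Gamma\subset\mathbb R^d\times\mathbb R$ be a lattice whose projections on the two factors are injective and have dense images. For $z_0<z_1$ the Delone set
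$$\Lambda=\{x:(x,z)\in\Gamma\text{ for some }z_0\le z<z_1\}$$
is called a *simple quasicrystal*. An example (see [4]) is
$$\Lambda=\bigl\{k+\operatorname{frac}\bigl((k,\xi)\bigr)\,\eta:\ k\in\mathbb Z^d\bigr\}.\tag{2.2}$$
Here frac is the fractional part, the numbers $1,\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$, and so are $\eta_1,\dots,\eta_d,1+(\xi,\eta)$.

THEOREM 2.4. *Let $\Lambda$ be a simple quasicrystal. For every $\alpha>0$ the posterior attains the optimal exponent $\alpha/d$ at every nonconstant $w_0\in C^\alpha(T)$.*

Neither the prior nor the design depends on $\alpha$, so the procedure is adaptive. The vector $\eta$ in (2.2) may be as short as one likes, although the sample size at which the asymptotics take hold will depend on it.

2.4. *The boundary.* For $d=1$ the grid has $\gamma=1$, and Theorem 2.1 gives the optimal exponent $\alpha$. Near the end points a Runge effect appears (cf. [18]).

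PROPOSITION 2.5. *Let $d=1$ and $\Lambda=\mathbb Z$, and replace $\|\cdot\|_S$ by $\|\cdot\|_T$. For generic $w_0\in C^\alpha(T)$ the posterior does no better than the exponent $\alpha/3+1/2$.*

This exponent is smaller than $\alpha$ if $\alpha>3/4$.

**3. General designs.** Let $\Lambda$ be a Delone set, and for square-summable weights $(c_x:x\in\Lambda)$ put $\tilde c(\theta)=\sum_xc_xe^{i(\theta,x)}$. The *sampling radius* $r$ is the supremum of all $\rho$ for which there is a constant $C$ with
$$\int|u|^2\le C\sum_{x\in\Lambda}|u(x)|^2\tag{3.1}$$
for every $u\in L_2(\mathbb R^d)$ with spectrum in $\{\|\theta\|\le\rho\}$. The *interpolation radius* $R$ is the infimum of all $\rho$ for which there is a constant $C$ with
$$\sum_{x\in\Lambda}|c_x|^2\le C\int_{\|\theta\|\le\rho}|\tilde c(\theta)|^2\,d\theta\tag{3.2}$$
for all weights. It is classical that $r>0$ and $R<\infty$ (see [17]), and Landau's density theorem [12] gives $r\le R$.

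THEOREM 3.1. *Let $\Lambda$ be a Delone set, $\gamma=r/R$ and $\alpha>0$.*

- *The posterior attains the exponent $\gamma^2\alpha/d$ at every nonconstant $w_0\in C^\alpha(T)$.*
- *If $\Lambda$ is periodic, then for generic $w_0\in C^\alpha(T)$ it does no better than $\gamma^2\alpha/d$. Moreover, $\gamma<1$ for every periodic set if $d\ge2$.*

For a lattice, $r$ and $R$ are the packing and covering radii of the dual (Lemma 4.4), which gives Theorem 2.1. Matei and Meyer [13] proved that a simple quasicrystal of density $\Delta$ is a set of stable sampling for every compact spectrum of measure less than $(2\pi)^d\Delta$. They also proved that it is a set of stable interpolation for every Riemann measurable compact spectrum of measure greater than $(2\pi)^d\Delta$. For balls these properties are (3.1) and (3.2). Hence $r=R$, which gives Theorem 2.4.

The idea of the proof is as follows. Put $\ell=m^2/(4a^2)$, so that $W^a$ has variance of exponential order $e^{-\ell\|\theta\|^2}$ at the frequency $m\theta$. To explain every pattern in the data the field needs frequencies up to $mR$. An $\alpha$-smooth function can have amplitude $m^{-\alpha}$ there, and so the posterior selects $e^{-\ell R^2}\approx m^{-2\alpha}$. But the data determine only the frequencies up to $mr$. The variance that remains is $e^{-\ell r^2}\approx m^{-2\alpha\gamma^2}$.

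The proofs also show that Theorems 2.1, 2.3, 2.4 and 3.1 hold for the empirical Bayes posterior, in which $A$ is fixed at a maximizer of the marginal likelihood.

**4. Auxiliary results.** From now on $m$ is sufficiently large. The constants in $\lesssim$ may depend on $\Lambda$, $S$, $w_0$, the prior and fixed auxiliary parameters, but not on $m$ or $a$. The number $N$ is fixed but arbitrarily large. We use the parameters
$$\ell=\frac{m^2}{4a^2},\qquad L=\frac{m^2}{4A^2},$$
and note that $a\le m$ if $\ell\ge1$. With $f_\ell(\theta)=(\ell/\pi)^{d/2}e^{-\ell\|\theta\|^2}$,
$$EW^a_sW^a_t=\int e^{im(\theta,s-t)}f_\ell(\theta)\,d\theta.\tag{4.1}$$
The reproducing kernel Hilbert space (RKHS) of $W^a$ on $\mathbb R^d$ has square norm
$$\|h\|_\ell^2=(4\pi)^{d/2}a^d\int|\hat h(\lambda)|^2e^{\ell\|\lambda\|^2/m^2}\,d\lambda\tag{4.2}$$
(see [22], Lemma 4.1), and $\|h\|_\infty\le\|h\|_\ell$. Define
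$$D(\ell)=-\log\det K_a,\qquad Q(\ell)=y^TK_a^{-1}y.$$
The posterior of $L$ has density proportional to $e^{(D-Q)/2}$ relative to its prior. The conditional posterior mean $\bar w_\ell$ is the interpolant of minimal norm, and $\|\bar w_\ell\|_\ell^2=Q(\ell)$. For complex weights carried by $\Lambda\cap mT$, the Cauchy–Schwarz inequality gives
$$Q(\ell)\ge\frac{|\sum_xc_xw_0(x/m)|^2}{\int|\tilde c|^2f_\ell}.\tag{4.3}$$

We extend $w_0\in C^\alpha(T)$ to a compactly supported function in $C^\alpha(\mathbb R^d)$. The extension lies in the Sobolev space of every order $\alpha'<\alpha$. Multiplying $\hat w_0$ by a smooth cutoff, as in the proof of Lemma 4.3 of [22], we obtain for every $\Omega\ge1$ a decomposition
$$w_0=v_\Omega+e_\Omega,\qquad|\hat v_\Omega(\lambda)|\le|\hat w_0(\lambda)|1_{\|\lambda\|\le\Omega},\qquad\|e_\Omega\|_\infty\lesssim\Omega^{-\alpha}.\tag{4.4}$$

The first lemma turns the sampling inequality into a local reconstruction rule. Let $\|w\|_n^2=n^{-1}\sum_iw(t_i)^2$.

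LEMMA 4.1. *Let $0<\rho<r$. There is a linear map $P$ such that $Pw$ depends only on the values of $w$ at the design points, and:*

(i) $\|Pw\|_S\lesssim\|w\|_n$, *and* $\|w_0-Pw_0\|_S\lesssim m^{-\alpha}$ *for* $w_0\in C^\alpha(T)$;

(ii) $E\bigl(W^a_t-PW^a(t)\bigr)^2\lesssim e^{-\ell\rho^2}+m^{-N}$, *uniformly in* $t\in S$;

(iii) $\|h-Ph\|_S^2\lesssim(m^{-d}e^{-\ell\rho^2}+m^{-N})\|h\|_\ell^2$ *for* $\ell\ge1$.

PROOF. Take $\rho<\rho'<\rho''<r$. By (3.1) and the Riesz representation theorem there are weights $q_x(z)$, continuous in $z$, such that $\sum_x|q_x(z)|^2\lesssim1$ and $u(z)=\sum_xq_x(z)u(x)$ for every $u\in L_2$ with spectrum in the ball of radius $\rho''$. By symmetry of the ball they can be taken real.

Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and spectrum in the ball of radius $\rho''-\rho'$. Apply the formula to $u(s)=e^{i(\theta,s)}\psi(s-z)$. The weights $p_x(z)=q_x(z)\psi(x-z)$ then satisfy
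$$|p_x(z)|\lesssim(1+\|x-z\|)^{-N},\qquad\sum_xp_x(z)e^{i(\theta,x)}=e^{i(\theta,z)}\quad\text{for }\|\theta\|\le\rho'.$$
Put $P_\infty w(t)=\sum_{x\in\Lambda}p_x(mt)w(x/m)$, and let $Pw$ be the same sum restricted to $x\in mT$. For $t\in S$ the omitted weights have absolute sum $O(m^{-N})$. The map $P_\infty$ is bounded for the uniform norm, and it reproduces the frequencies $\|\lambda\|\le\rho'm$. By the Cauchy–Schwarz inequality,
$$\int|P_\infty w|^2\lesssim m^{-d}\sum_{x\in\Lambda}|w(x/m)|^2.$$
These facts and (4.4) with $\Omega=\rho'm$ give (i). By (4.1) the variance of $W^a_t-P_\infty W^a(t)$ is at most a multiple of $\int_{\|\theta\|>\rho'}f_\ell\lesssim e^{-\ell\rho^2}$, which gives (ii).

For (iii) let $h_1$ be the part of $h$ with frequencies $\|\lambda\|>\rho'm$, so that $h-P_\infty h=h_1-P_\infty h_1$. The Sobolev inequality on disjoint balls around the points $x/m$ shows that
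$$\int|h_1|^2+m^{-d}\sum_x|h_1(x/m)|^2\lesssim\int(1+\|\lambda\|/m)^{2d}|\hat h_1(\lambda)|^2\,d\lambda.$$
By (4.2) the right side is at most a multiple of
$$m^{-d}\ell^{d/2}\sup_{\|\theta\|>\rho'}(1+\|\theta\|)^{2d}e^{-\ell\|\theta\|^2}\,\|h\|_\ell^2\lesssim m^{-d}e^{-\ell\rho^2}\|h\|_\ell^2.$$
Replacing $P_\infty$ by $P$ adds $O(m^{-N}\|h\|_\infty)$. □

Next we study the determinant, which pushes the posterior towards large $\ell$. The eigenvalue bound in (i) is of a familiar type [15]. The main point is the increment bound (ii), which needs no knowledge of the asymptotics of $D$.

LEMMA 4.2.

(i) *The function $D$ is nonnegative and nondecreasing. For $\rho>R$ and $\ell\ge1$ the smallest eigenvalue of $K_a$ is $\gtrsim e^{-\ell\rho^2}$. Consequently $D(\ell)\lesssim n(1+\ell)$.*

(ii) *If $0<\kappa_1<\kappa_2$, then $D(\kappa_2\log m)-D(\kappa_1\log m)\gtrsim n\log m$.*

(iii) *If $a\le1$, then $D(\ell)\lesssim n^2\log(n/a)$.*

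PROOF. (i) Hadamard's inequality gives $D\ge0$. For $a<a'$ the matrix $K_{a'}$ is the entrywise product of $K_a$ and a correlation matrix. Hence $\det K_{a'}\ge\det K_a$, by Oppenheim's inequality ([7], Section 7.8). The eigenvalue bound follows from $c^TK_ac=\int|\tilde c|^2f_\ell$ and (3.2).

(ii) We first show that there is a $c_0>0$ such that, for every fixed $\kappa>0$ and large $m$,
$$D(\kappa\log m)\ge c_0n\kappa\log m.\tag{4.5}$$
Partition $\mathbb R^d$ into congruent cubes that each contain at least two points of $\Lambda$, and select one point from each cube. The selected points form a Delone set $\Lambda_0$. Let $\rho_0>0$ be smaller than its sampling radius.

Write $\det K_a$ as a product of successive conditional variances, starting with the points from $\Lambda_0$. Every factor is at most 1. A number $\gtrsim n$ of the remaining design points lie in $T/2$. By Lemma 4.1(ii), applied to $\Lambda_0$ and $T/2$ with $N=\kappa\rho_0^2$, their factors are $\lesssim m^{-\kappa\rho_0^2}$. This proves (4.5).

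By Andréief's identity,
$$(\ell/\pi)^{-nd/2}\det K_a=\frac1{n!}\int\bigl|\det\bigl(e^{im(\theta_k,t_j)}\bigr)_{j,k}\bigr|^2e^{-\ell\sum_k\|\theta_k\|^2}\,d\theta_1\cdots d\theta_n.$$
The right side is the Laplace transform of a positive measure, and hence is log-convex in $\ell$. Therefore $D(\ell)+\frac12nd\log\ell$ is concave. For $\kappa_3>\kappa_2$ and $\ell_j=\kappa_j\log m$ it follows that
$$\frac{D(\ell_2)-D(\ell_1)}{\kappa_2-\kappa_1}\ge\frac{D(\ell_3)-D(\ell_2)}{\kappa_3-\kappa_2}-O(n).$$
By (i) and (4.5) the right side is $\gtrsim n\log m$ if $\kappa_3$ is a sufficiently large multiple of $\kappa_2$.

(iii) Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and spectrum in the unit ball, and put $\epsilon=a/(nd)$. For fixed $j$ let $e_k$ be the unit vector in the direction of $t_j-t_k$, and define
$$h(t)=\psi\bigl(a(t-t_j)\bigr)\prod_{k\ne j}\frac{\sin\bigl(\epsilon(t-t_k,e_k)\bigr)}{\sin(\epsilon\|t_j-t_k\|)}.$$
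This function is 1 at $t_j$ and 0 at the other design points. Its spectrum lies in the ball of radius $2a$, and each denominator is $\gtrsim a/(nm)$. So (4.2) gives $\|h\|_\ell^2\le(Cnm/a)^{2n}$. The conditional variance of $W^a_{t_j}$ given the other values is at least $\|h\|_\ell^{-2}$, and $\det K_a$ is at least the product of these $n$ variances. □

We can now locate the posterior of the bandwidth.

LEMMA 4.3. *Let $w_0\in C^\alpha(T)$ be nonconstant and $0<\kappa<2\alpha/R^2$. Then the posterior is proper and $E(Q(L)\mid y)\lesssim n^3$. For a sufficiently large constant $C$ the set*
$$G=\{\ell\ge\kappa\log m:\ Q(\ell)\le Cn\min(\ell,n^2)\}$$
*satisfies $\Pi(L\notin G\mid y)\le e^{-n}$ and contains every maximizer of $D-Q$.*

PROOF. The data contain two values that differ by at least a fixed positive amount, while the variance of the corresponding increment of $W^a$ is at most $2da^2$. By (4.3), $Q(\ell)\gtrsim a^{-2}$. Using Lemma 4.2(iii) for $a\le1$ and Lemma 4.2(i) for $a\ge1$, we obtain
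$$D(\ell)\le C_0n^3+Q(\ell)/2\qquad\text{for all }\ell>0.\tag{4.6}$$
In particular $D-Q$ is bounded above, and the posterior is proper.

Choose $\alpha'<\alpha$, $\rho>R$ and $\kappa'$ such that $\kappa<\kappa'<\kappa'':=2\alpha'/\rho^2$. We claim that $Q(\ell)\lesssim n$ for $1\le\ell\le\kappa''\log m$. Use (4.4) with $\Omega=\rho m$. The function $s\mapsto e^{\ell s^2/m^2}(1+s)^{-2\alpha'}$ is log-convex, and it is $O(1)$ at both ends of $[0,\rho m]$. Hence (4.2) gives
$$\|v_\Omega\|_\ell^2\lesssim a^d\int|\hat w_0(\lambda)|^2(1+\|\lambda\|)^{2\alpha'}\,d\lambda\lesssim n.$$
By Lemma 4.2(i) the values of $e_\Omega$ at the design points have an interpolant of square norm $\lesssim nm^{-2\alpha}e^{\ell\rho^2}\le n$. Adding this interpolant to $v_\Omega$ proves the claim.

Because $A^d$ has a Gamma distribution, the interval $[\kappa'\log m,\kappa''\log m]$ has prior probability at least $e^{-C_1n}$ for $L$. On this interval $D-Q\ge D(\kappa'\log m)-C_1n$, if $C_1$ is large enough. This bounds the normalizing constant of the posterior from below. It follows that, for every $s>0$, the inequality
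$$D(L)-Q(L)\ge D(\kappa'\log m)-3C_1n-2s\tag{4.7}$$
holds with posterior probability at least $1-e^{-s}$. It also holds at any maximizer of $D-Q$.

Take $s=n$. By Lemma 4.2(i) and (ii), inequality (4.7) forces $L\ge\kappa\log m$. It also gives $Q(L)\le D(L)+O(n)$, whence $Q(L)\lesssim nL$ by Lemma 4.2(i) and $Q(L)\lesssim n^3$ by (4.6). For general $s$ it gives $Q(L)\lesssim n^3+s$, which yields the bound on the expectation. □

For periodic designs the two radii reflect exact linear dependencies. Write $\Lambda=\bigcup_{j=1}^J(s_j+\Gamma)$, with $\Gamma$ a lattice and the cosets distinct.

LEMMA 4.4. *Let $\Lambda$ be periodic.*

(i) *For every $\rho>r$ there is a nonzero real trigonometric polynomial $\tau$, with frequencies of norm at most $\rho$, that vanishes on $\Lambda$.*

(ii) *There are $\theta_*\in\mathbb R^d$ and $b\in\mathbb C^J$ such that the numbers $\beta_k=\sum_jb_je^{i(k,s_j)}$, for $k\in\Gamma^*$, satisfy $\beta_0\ne0$, and $\beta_k=0$ whenever $\|\theta_*+k\|<R$.*

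(iii) *If $d\ge2$, then $r<R$. If $\Lambda$ is a lattice, then $r$ and $R$ are the packing and covering radii of $\Lambda^*$.*

PROOF. Let $F$ be a bounded fundamental cell of $\Gamma^*$. Let $M_\rho(\theta)$ be the matrix with entries $e^{i(k,s_j)}$, whose columns are indexed by $j\le J$ and whose rows are indexed by the $k\in\Gamma^*$ with $\|\theta+k\|\le\rho$. Only finitely many such matrices occur for $\theta\in F$.

Put $C_j(\theta)=\sum_{x\in s_j+\Gamma}c_xe^{i(\theta,x)}$, so that $\int_F\|C(\theta)\|^2d\theta=|F|\sum_x|c_x|^2$. For $u$ as in (3.1), Parseval's identity and periodization give
$$\sum_x|u(x)|^2=|F|\int_F\bigl\|M_\rho(\theta)^T\bigl(\hat u(\theta+k)\bigr)_k\bigr\|^2d\theta,\qquad\int_{\|\theta\|\le\rho}|\tilde c|^2=\int_F\|M_\rho(\theta)C(\theta)\|^2d\theta.$$
Thus (3.1) holds if and only if $M_\rho(\theta)$ has independent rows for almost every $\theta$. Likewise (3.2) holds if and only if it has independent columns for almost every $\theta$.

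For $\rho>r$, a relation between the rows of some $M_\rho(\theta)$ gives a nonzero combination of the functions $e^{i(\theta+k,\cdot)}$ that vanishes on $\Lambda$. Its real or imaginary part proves (i).

For $\rho<R$ some $M_\rho(\theta)$ annihilates a unit vector. Letting $\rho\uparrow R$ and using compactness, we obtain $\theta_*$ and $b\ne0$ such that $\beta_k=0$ for $\|\theta_*+k\|<R$. Distinct characters of $\Gamma^*$ are linearly independent, so some $\beta_{k_0}$ is nonzero. Replacing $\theta_*$ by $\theta_*+k_0$ and $b_j$ by $b_je^{i(k_0,s_j)}$ proves (ii).

If $r=R$, then $M_r(\theta)$ has exactly $J$ rows for almost every $\theta$. But for $d\ge2$ the sphere $\|\theta\|=r$ has a point that lies on none of its other translates by $\Gamma^*$, and the number of rows changes by one when $\theta$ crosses the sphere there. So $r<R$. Finally, for $J=1$ the rows are independent if and only if there is at most one, and the column is nonzero if and only if there is at least one row. These are the packing and covering conditions. □

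The last lemma shows that on a periodic design the lower bound on $L$ in Lemma 4.3 is generically sharp.

LEMMA 4.5. *Let $\Lambda$ be periodic. A generic $w_0\in C^\alpha(T)$ is nonconstant on $S$, and has a subsequence of even integers $m$ along which*
$$\sup G\le\bigl(2\alpha/R^2+o(1)\bigr)\log m.$$

PROOF. Let $\chi\ge0$ be a nonzero smooth function supported in $S$. With the notation of Lemma 4.4(ii), put $c_x=b_je^{-i(\theta_*,x)}\chi(x/m)$ for $x\in s_j+\Gamma$. By Poisson summation,
$$\tilde c(\theta)=|F|\,m^d\sum_{k\in\Gamma^*}\beta_k\,\hat\chi\bigl(m(\theta_*+k-\theta)\bigr).$$
Hence $|\tilde c(\theta_*)|\gtrsim m^d$, while $\tilde c=O(m^{-N})$ on every ball $\|\theta\|\le\rho'$ with $\rho'<R$. The integral of $|\tilde c|^2$ over any unit cube is $O(m^d)$. Therefore, for $\rho<R$ and $\ell\ge1$,
$$\int|\tilde c|^2f_\ell\lesssim m^de^{-\ell\rho^2}+m^{-N}.\tag{4.8}$$

Consider the linear functionals $\Phi_m(w)=m^{\alpha-d}(\log m)\sum_xc_xw(x/m)$ on $C^\alpha(T)$, for even $m$. The real and imaginary parts of $m^{-\alpha}e^{im(\theta_*,t)}$ have bounded Hölder norms, so $\|\Phi_m\|\gtrsim\log m$. By the Banach–Steinhaus theorem, a generic $w_0$ has a subsequence along which $|\Phi_m(w_0)|\ge1$. Such a function is not constant on $S$, because $\tilde c(0)=O(m^{-N})$.

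Along the subsequence, (4.3) and (4.8) give
$$Q(\ell)\gtrsim\frac{m^{2d-2\alpha}(\log m)^{-2}}{m^de^{-\ell\rho^2}+m^{-N}}.$$
Let $\ell\in G$ and $N>d+2\alpha$. Since $Q(\ell)\lesssim m^{3d}$, the second term of the denominator cannot be the larger one. The bound $Q(\ell)\lesssim m^d\ell$ then gives $e^{\ell\rho^2}\lesssim\ell\,m^{2\alpha}(\log m)^2$. As $\rho<R$ is arbitrary, the lemma follows. □

**5. Proofs of the theorems.** We use the posterior of $L$ only through Lemma 4.3. This justifies the remark on empirical Bayes at the end of Section 3.

5.1. *Theorem 3.1, upper bound.* Take $\rho<r$ and $\kappa<2\alpha/R^2$. Since $P\bar w_\ell=Pw_0$, Lemma 4.1(i) and (iii) give, for $\ell\in G$,
$$\|\bar w_\ell-w_0\|_S^2\lesssim m^{-2\alpha}+(m^{-d}e^{-\ell\rho^2}+m^{-N})Q(\ell)\lesssim m^{-2\alpha}+\ell e^{-\ell\rho^2}.\tag{5.1}$$
The conditional variance of $W^a_t$ given the data is at most the mean square error of the predictor $PW^a(t)$, which is bounded in Lemma 4.1(ii). Hence, uniformly in $\ell\in G$,
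$$E\bigl(\|w-w_0\|_S^2\mid L=\ell,y\bigr)\lesssim m^{-2\alpha}+m^{-\kappa\rho^2}\log m.$$
The number $\kappa\rho^2$ can be taken arbitrarily close to $2\alpha\gamma^2\le2\alpha$. Markov's inequality and Lemma 4.3 complete the proof.

5.2. *Theorem 3.1, lower bound.* We construct about $n$ directions in the RKHS that the design cannot see. Fix $\rho>r$ and take $\tau$ from Lemma 4.4(i). The trigonometric polynomial $\tau^2$ has a constant term $\tau_0>0$. Let $\epsilon>0$ be so small that all its other frequencies have norm at least $3\epsilon$.

Fix a cube $S'$ in the interior of $S$. Let $U$ be the space of real trigonometric polynomials that have $S'$ as a period cell and frequencies of norm at most $\epsilon m$. Its dimension $\nu$ is of order $m^d$. Let $\psi$ be a real Schwartz function with compact spectrum such that $\psi\ge1$ on $T$. For $u\in U$ put
$$h_u(t)=\tau(mt)\,\psi(t)\,u(t).$$
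This function vanishes at the design points, and its spectrum lies in the ball of radius $(\rho+2\epsilon)m$. By (4.2), for $\ell\ge1$,
$$\|h_u\|_\ell^2\lesssim m^de^{\ell(\rho+2\epsilon)^2}\|u\|_{S'}^2.$$

Let $\chi$ be smooth with $1_{S'}\le\chi\le1_S$. The function $u^2$ has $O(m^d)$ Fourier coefficients, each of size $O(\|u\|_{S'}^2)$, at frequencies of norm at most $2\epsilon m$. Thus $(\tau(mt)^2-\tau_0)u(t)^2$ contains only frequencies of norm at least $\epsilon m$, and its integral against $\chi$ is $O(m^{-N})\|u\|_{S'}^2$. It follows that $\|h_u\|_S^2\ge(\tau_0-o(1))\|u\|_{S'}^2$. Together the two bounds give
$$\|h_u\|_S^2\ge c\,m^{-d}e^{-\ell(\rho+2\epsilon)^2}\|h_u\|_\ell^2.\tag{5.2}$$

Expand $W^a$ in an orthonormal basis of its RKHS whose first $\nu$ elements $h_1,\dots,h_\nu$ span the functions $h_u$. The data do not involve the first $\nu$ coefficients $Z_1,\dots,Z_\nu$. Given $A=a$ and the data, these are therefore still independent standard normal variables, independent of the rest of the series. By Anderson's lemma and (5.2), for every $z>0$,
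$$\Pi\bigl(\|w-w_0\|_S\le z\mid L=\ell,y\bigr)\le P\Bigl(\Bigl\|\sum_{j\le\nu}Z_jh_j\Bigr\|_S\le z\Bigr)\le P\Bigl(c\,m^{-d}\sum_{j\le\nu}Z_j^2\le z^2e^{\ell(\rho+2\epsilon)^2}\Bigr).$$

Now take $w_0$ and the subsequence from Lemma 4.5, and let $z=m^{-\alpha\gamma^2-\delta}$ for a given $\delta>0$. If $\rho+2\epsilon$ is close enough to $r$, then $z^2e^{\ell(\rho+2\epsilon)^2}\to0$ uniformly in $\ell\in G$. Since $\nu\asymp m^d$, the right side tends to zero by the law of large numbers, and Lemma 4.3 finishes the argument. That $\gamma<1$ for $d\ge2$ is Lemma 4.4(iii).

5.3. *Theorem 2.3.* We compare $\bar w_\ell$ with cardinal interpolation on the whole lattice, as in [6]. Define
$$H(\theta)=\frac{e^{-\ell\|\theta\|^2}}{\sum_{k\in\Lambda^*}e^{-\ell\|\theta+k\|^2}},\qquad Iw(t)=\sum_{x\in\Lambda}w(x/m)\,\omega(mt-x),$$
where $\hat\omega=H/|F|$ and $F$ is a fundamental cell of $\Lambda^*$. By Poisson summation, $I$ maps $e^{im(\theta,t)}$ to $\sum_kH(\theta+k)e^{im(\theta+k,t)}$. In view of (4.1) it therefore reproduces the covariance functions centered at the design points, and so $I\bar w_\ell=\bar w_\ell$.

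For $\ell\ge1$ we have $H(\theta)\le e^{R^2-\|\theta\|^2}$, and hence $\sum_k\|k\|^qH(\theta+k)\lesssim(1+\|\theta\|)^q$ for every $q$. Differentiating the identity
$$\frac1{H(\theta)}=\sum_ke^{-\ell(\|k\|^2+2(k,\theta))}\tag{5.3}$$
now shows that the derivatives of $H$ of order $q$ are $\lesssim\ell^q(1+\|\theta\|)^qH(\theta)$. Consequently $|\omega(z)|\lesssim(1+\|z\|/\ell)^{-N}$ and $\|Iw\|_\infty\lesssim\ell^d\|w\|_\infty$.

Let $\ell\in G$. If $\ell>(\log m)^2$, then (5.1) gives $\|\bar w_\ell-w_0\|_S\lesssim m^{-\alpha}$. Suppose that $\ell\le(\log m)^2$. The function $\bar w_\ell-w_0$ vanishes at the design points and is $O(n^{3/2})$ everywhere. Thus $\bar w_\ell-Iw_0=I(\bar w_\ell-w_0)$ is $O(m^{-N})$ on $S$. For a small $\delta>0$ let $v=v_\Omega$ be as in (4.4) with $\Omega=m^{1-\delta}$. Then
$$\bar w_\ell-w_0=Iv-v+O\bigl(\ell^dm^{-\alpha(1-\delta)}\bigr)\qquad\text{on }S.\tag{5.4}$$
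Because $\sum_kH(\theta+k)=1$,
$$Iv(t)-v(t)=\sum_{k\ne0}\bigl(e^{im(k,t)}-1\bigr)v_k(t),\qquad\hat v_k(\lambda)=H(\lambda/m+k)\,\hat v(\lambda).\tag{5.5}$$
The shortest nonzero vectors of $\Lambda^*$ have length $2r$, and $\ell\|\theta\|\to0$ uniformly for $\|\theta\|\le m^{-\delta}$. So (5.3) gives, for these $\theta$,
$$\sum_{k\ne0}\sup_\theta H(\theta+k)\lesssim e^{-4\ell r^2},\qquad1-H(\theta)=(1+o(1))\bigl(1-H(0)\bigr)\asymp e^{-4\ell r^2}.\tag{5.6}$$
By Plancherel's theorem, $\|Iv-v\|_S\lesssim e^{-4\ell r^2}\le m^{-4\kappa r^2}$.

We average over the posterior of $L$. The complement of $G$ contributes $O(n^{3/2}e^{-n/2})$, by Lemma 4.3, the bound $\|\bar w_\ell\|_\infty^2\le Q(\ell)$ and the Cauchy–Schwarz inequality. Letting $\kappa\uparrow2\alpha/R^2$ and $\delta\downarrow0$ proves the upper bound.

For the lower bound take $w_0$ and the subsequence from Lemma 4.5, and choose $\delta$ with $8\gamma^2<1-\delta$. Let $\chi$ be a smooth function supported in $S$ with $\int\chi w_0>0$. In (5.5) the terms with a factor $e^{im(k,t)}$ integrate against $\chi$ to $O(m^{-N})$ in total. The remaining terms sum to minus the function with Fourier transform $(1-H(\lambda/m))\hat v(\lambda)$. By (5.4) and (5.6), uniformly in $\ell\in G$,
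$$\int\chi\,(w_0-\bar w_\ell)=\bigl(1-H(0)\bigr)\Bigl(\int\chi w_0+o(1)\Bigr)+O\bigl(\ell^dm^{-\alpha(1-\delta)}\bigr)\ge m^{-8\alpha\gamma^2-o(1)}.$$
Averaging over $L$ as before completes the proof.

5.4. *Proposition 2.2.* Let $\varepsilon_n=n^{-\alpha/(2\alpha+d)}(\log n)^C$, with $C$ large. By Theorems 2.2 and 3.1 of [22], the posterior contracts in $\|\cdot\|_n$ at the rate $\varepsilon_n$, and $P(\sup_T|W^A-w_0|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$. Choose $\delta>0$ with $n\varepsilon_n^2=o(n^{1-\delta})$. By Lemma 1 of [3], the posterior probability of any set of prior probability at most $\exp(-cn^{1-\delta})$, for a fixed $c>0$, then tends to zero in probability.

The event $\{A^d>n^{1-\delta}\}$ has such a prior probability. If $a^d\le n^{1-\delta}$, then $\ell$ exceeds a positive power of $m$, and Lemma 4.1(ii) gives $E\|W^a-PW^a\|_S^2\lesssim m^{-N}$. By Gaussian concentration, $P(\|W^a-PW^a\|_S>m^{-\alpha})\le e^{-n}$. Hence the posterior concentrates on functions with $\|w-Pw\|_S\le m^{-\alpha}$. For these, Lemma 4.1(i) gives $\|w-w_0\|_S\lesssim\|w-w_0\|_n+m^{-\alpha}$.

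5.5. *Proposition 2.5.* Take $w_0$ and the even integers $m$ from Lemma 4.5, where now $R=\pi$. In the coordinate $z=m(t+1/2)$ the design is $\{0,\dots,m\}$ and the covariance is $k(z,z')=e^{-s(z-z')^2/2}$, with $s=1/(2\ell)$. Consider
$$h(z)=e^{-s(z+1)^2/2}\prod_{j=0}^m\bigl(1-e^{s(z-j)}\bigr).$$
Expanding the product shows that $h$ is $k(\cdot,-1)$ plus a linear combination of $k(\cdot,0),\dots,k(\cdot,m)$. Since $h$ vanishes on the design,
$$\|h\|_\ell^2=h(-1)=\prod_{j=1}^{m+1}(1-e^{-sj})\ge\exp\Bigl(\frac1s\int_0^\infty\log(1-e^{-x})\,dx\Bigr)=e^{-\pi^2\ell/3}.$$
For $1/4\le z\le3/4$ and $\ell\ge1$, the factors of $h(z)$ with $j=0,1$ are $\gtrsim s$ in absolute value, and the factor with index $j\ge2$ is at least $1-e^{-s(j-1)}$. Thus $|h(z)|\gtrsim s^2h(-1)$. Uniformly in $\ell\in G$ this gives
$$\frac{\|h\|_T}{\|h\|_\ell}\gtrsim m^{-1/2}\ell^{-2}e^{-\pi^2\ell/6}\ge m^{-1/2-\alpha/3-o(1)}.$$
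The argument of Section 5.2 with Anderson's lemma, applied to the single direction $h/\|h\|_\ell$, proves the proposition.

## REFERENCES

[1] Bailey, B. A., Schlumprecht, T. and Sivakumar, N. (2011). Nonuniform sampling and recovery of multidimensional bandlimited functions by Gaussian radial-basis functions. *J. Fourier Anal. Appl.* **17** 519–533.

[2] Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, New York.

[3] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35** 192–223.

[4] Grepstad, S. and Lev, N. (2014). Universal sampling, quasicrystals and bounded remainder sets. *C. R. Math. Acad. Sci. Paris* **352** 633–638.

[5] Hadji, A. and Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* **9** 185–230.

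[6] Hangelbroek, T., Madych, W., Narcowich, F. and Ward, J. D. (2012). Cardinal interpolation with Gaussian kernels. *J. Fourier Anal. Appl.* **18** 67–86.

[7] Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge Univ. Press.

[8] Karvonen, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA J. Uncertain. Quantif.* **11** 1225–1257.

[9] Karvonen, T. and Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *J. Mach. Learn. Res.* **24**, paper 120.

[10] Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

[11] Künsch, H. R., Agrell, E. and Hamprecht, F. A. (2005). Optimal lattices for sampling. *IEEE Trans. Inform. Theory* **51** 634–647.

[12] Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** 37–52.

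[13] Matei, B. and Meyer, Y. (2010). Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ.* **55** 947–964.

[14] Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. *IMA J. Numer. Anal.* **16** 13–29.

[15] Narcowich, F. J. and Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* **64** 69–94.

[16] Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Math. **1349**. Springer, Berlin.

[17] Olevskii, A. M. and Ulanovskii, A. (2016). *Functions with Disconnected Spectrum*. Amer. Math. Soc., Providence, RI.

[18] Platte, R. B. and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* **43** 750–766.

[19] Pramanick, S. and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

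[20] Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. *Statist. Sci.* **4** 409–423.

[21] Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* **8** 1310–1337.

[22] van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* **37** 2655–2675.

[23] Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* **5** 138–175.
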